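\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\tT}{\mathbf{T}}
\newcommand{\tU}{\mathbf{U}}
\newcommand{\uu}{\vec{\mathbf{u}}}
\newcommand{\bL}{\underline{\mathsf{L}}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Sharp Threshold for Tensor Network Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

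\begin{document}

\begin{abstract}
We ask when the graph of a tensor network can be recovered from queries to the tensor entries, for all cores outside a set of measure zero. For $2$-connected $\Delta$-regular graphs with fixed bond dimension $r$ and physical dimension $n$, we give a polynomial-time algorithm whenever $n>r^{\Delta-2}$. For $r\geq3$ and $n\leq r^{\Delta-2}$, we prove that no polynomial-time algorithm exists unless the permanent has polynomial border complexity. The algorithm extends to unknown, unequal bond dimensions and to a class of irregular graphs. The lower bound covers adaptive randomized algorithms with exact real arithmetic and comparisons.
\end{abstract}

\maketitle

\section{Introduction}

A tensor network describes a tensor of high order by placing a small tensor at each vertex of a graph and contracting along the edges. Paths give tensor trains, cycles give tensor rings, and lattices give projected entangled pair states (PEPS) \cite{orus}. The description is compact only if the graph is right, so one would like to read the graph from the tensor.

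Many methods for this task are search heuristics, see e.g.\ \cite{ballani,lisun}. Chen, Lu and Zhang \cite{clz} proved that a ring or a train on $d$ vertices can be recovered almost surely from $O(d\log d)$ entries, by comparing ranks of down-sampled matricizations. They assume that the bond dimensions are comparable and smaller than the physical dimensions. They name this assumption as a limitation, and the recovery of general graphs as a direction for future work. Bhargava, Dutta, Ghosh and Tengse \cite{bdgt} study trains in the language of branching programs. They show that finding the order is NP-hard in the worst case and give algorithms for generic inputs. Caro, McHugh and Strelchuk \cite{cms} pose graph recovery from copies of a quantum state, and Cohen \cite{cohen} solves it for trees under a gap assumption. For probability distributions, \cite{moral} identifies the moral graph with the support of the minimizers of a penalized tensor network fit. On the negative side, contracting a given PEPS is hard in the worst case and on average \cite{swvc,hheg}. This does not decide the recovery problem, in which the entries are supplied by an oracle.

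In this work we find the boundary between easy and hard recovery. Consider $2$-connected $\Delta$-regular graphs with bond dimension $r\geq3$ and physical dimension $n\geq2$, all three numbers being fixed. Under the standard conjecture $\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$, we prove that almost sure recovery is possible in time polynomial in $d$ if and only if
\begin{equation}\label{eq:threshold}
n>r^{\Delta-2}.
\end{equation}
The algorithm needs no conjecture, and it also covers $r=2$, unequal dimensions, and all large $3$-connected graphs of bounded degree. For rings, \eqref{eq:threshold} always holds. For $\Delta\geq3$, our result shows that a relation between the physical and the bond dimension is necessary, and it determines that relation exactly.

The threshold comes from a count. An induced tree with $k$ vertices has $(\Delta-2)k+2$ outgoing edges. Its matricization therefore has $n^k$ rows and rank at most $r^2(r^{\Delta-2})^k$, which forces a rank drop for large $k$ exactly when \eqref{eq:threshold} holds. Two things have to be added to this count. First, the rank of a matricization need not equal the capacity of its cut, or even of a minimum cut \cite{cui}. The algorithm must recognize the informative sets without knowing the graph, and it does so by testing how the rank reacts to the deletion of a slice. Second, the lower bound must exclude methods that do not use ranks. We build networks with $n=r^{\Delta-2}$ whose entries contain the output of the Kabanets--Impagliazzo generator \cite{ki}. Kumar, Ramya, Saptharishi and Tengse \cite{krst} used this generator in a similar way to rule out efficient equations for VNP. The new difficulty is that every vertex of the computation carries a physical index, which must itself be fed into the computation, and at the threshold a tree has no capacity to spare per vertex.

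Section~\ref{sec:problem} fixes the notation and the model of computation. Section~\ref{sec:alg} presents the algorithms and Section~\ref{sec:analysis} proves that they are correct. Section~\ref{sec:hard} proves the lower bound, with one construction deferred to Appendix~\ref{sec:deferred}. Section~\ref{sec:conclude} discusses what remains open.

\section{Problem Statement}\label{sec:problem}

We write $[k]=\{0,\dots,k-1\}$ and denote standard basis vectors by $e_0,e_1,\dots$. The \emph{weight} $|x|$ of a string is the number of its nonzero coordinates. We abbreviate $S\cup\{i\}$ to $S+i$.

\subsection{Tensor networks}
Let $G$ be a simple graph on $V=\{1,\dots,d\}$. Each edge $e$ has a bond dimension $r_e\geq2$, and each vertex $v$ has a physical dimension $n_v$. The \emph{core} at $v$ is a list of $n_v$ \emph{slices}
\[
\mathbf u^{[v]}(x)\in\bigotimes_{e\ni v}\bR^{r_e},\qquad x\in[n_v].
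\]
The tensor factors are the \emph{legs} of $v$, and their total dimension is $D_v=\prod_{e\ni v}r_e$. A collection $\uu$ of cores defines a tensor $\tT=\varphi(\uu,G)$. Its entry $\tT(x_1,\dots,x_d)$ is the contraction of the slices $\mathbf u^{[v]}(x_v)$ along all edges.

\subsection{Matricizations}
For $S\subseteq V$, let $\partial S$ be the set of edges leaving $S$ and put $c(S)=\prod_{e\in\partial S}r_e$. For distinct $i,j\notin S$,
\begin{equation}\label{eq:cut}
c(S+i)\,c(S+j)=r_{ij}^2\,c(S)\,c(S+i+j),
\end{equation}
where $r_{ij}=1$ if $ij$ is not an edge. Contracting the cores in $S$ gives a matrix $\Phi_S$, with rows indexed by $(x_v)_{v\in S}$ and with $c(S)$ columns indexed by the values on $\partial S$. The matricization of $\tT$ with the indices of $S$ as rows is
\[
M_S=\Phi_S\Phi_{V\setminus S}^\top .
\]

Call $\uu$ \emph{generic} if every submatrix of every $M_S$ and $\Phi_S$ has the largest rank that it attains over all choices of cores. The generic cores form an open set whose complement is a proper algebraic subset, hence of measure zero. For generic cores, let $\rho(S)=\rk M_S$, and let $\rho_v(S)$ be the rank after one slice at $v$ is deleted. By symmetry it does not matter which slice this is.

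\subsection{Recovery of the underlying graph}
A deterministic algorithm is, for each $d$, a computation tree over $\bR$. In one step it may read an entry of $\tT$, introduce a real constant, perform an arithmetic operation, or branch on the sign of a computed number. Each leaf names a graph, and the running time is the depth. A randomized algorithm is a finitely supported distribution over such trees. Queries may thus be adaptive, and ranks and singular values may be compared. Our question is the following.
\begin{quote}
\emph{For which dimensions is there an algorithm, running in time polynomial in $d$, that returns $G$ from the entries of $\varphi(\uu,G)$ for every $G$ in a given class and almost every $\uu$?}
\end{quote}
A randomized algorithm has to succeed with probability at least $2/3$ on these inputs. Only large $d$ is considered.

\section{Proposed Algorithms}\label{sec:alg}

If $\rho(S)$ were always equal to $c(S)$, then \eqref{eq:cut} would reveal the edges. We first explain how to compute $\rho(S)$, and then how to select sets for which it is close to $c(S)$. The algorithms are given an integer $B$ with $n_v,D_v\leq B$ for all $v$.

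\subsection{Rank of a matricization}
For small $S$, the matrix $M_S$ has few rows but exponentially many columns. Algorithm~\ref{alg:rank} grows a column basis by changing one index at a time, as is done in learning multiplicity automata \cite{bbbkv}. It adds at most $B^{|S|}$ columns, so it takes $O(d)$ steps when $B$ and $|S|$ are bounded. Applied to the subtensor with $x_v<n_v-1$, it computes $\rho_v(S)$.

\begin{algorithm}[htb]
\caption{Compute the rank of a matricization}\label{alg:rank}
\begin{algorithmic}[1]
\State \textbf{Input:} $S\subseteq V$ and an oracle for the entries of $\tT$.
\State Let $Y$ consist of the column index $(0,\dots,0)$ of $M_S$.
\While{some column whose index is at Hamming distance one from $Y$ lies outside the span of the columns indexed by $Y$}
\State Add its index to $Y$.
\EndWhile
\State Return the rank of the columns indexed by $Y$.
\end{algorithmic}
\end{algorithm}

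\subsection{Recovery of the edges}
Put $\varepsilon=1/(10B^2)$. Choose an integer $\ell=O(B\log B)$ such that
\begin{equation}\label{eq:constants}
L=64B^2\ell\quad\text{and}\quad\eta=2(1-1/B)^\ell\quad\text{satisfy}\quad (L+2)B\eta\leq\varepsilon .
\end{equation}
A rank that is limited by the physical dimensions should fall when a slice is deleted. A rank that is limited by the bonds should not. This suggests the following test.

\begin{definition}
A set $S$ is \emph{stable} if $\rho_v(S)=\rho(S)$ for every $v\notin S$, and
\[
\sum_{v\in S}n_v\bigl(\rho(S)-\rho_v(S)\bigr)\leq\varepsilon\rho(S).
\]
\end{definition}

\begin{algorithm}[htb]
\caption{Recover the underlying graph}\label{alg:graph}
\begin{algorithmic}[1]
\State \textbf{Input:} $B$ and an oracle for the entries of $\tT$.
\State Compute $\rho(S)$ and all $\rho_v(S)$ for $1\leq|S|\leq L+2$ by Algorithm~\ref{alg:rank}.
\For{all $S$ with $1\leq|S|\leq L$ and all distinct $i,j\notin S$}
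\If{$S$ and $S+i+j$ are stable and $(1-\varepsilon)^2\rho(S+i)\rho(S+j)>\rho(S)\rho(S+i+j)$}
\State Mark $ij$ as an edge.
\EndIf
\EndFor
\State Return the graph of marked edges.
\end{algorithmic}
\end{algorithm}

For fixed $B$, Algorithm~\ref{alg:graph} takes $O(d^{L+4})$ steps.

\section{Analysis of the Algorithms}\label{sec:analysis}

\begin{assumption}\label{asp:dims}
The graph $G$ is $2$-connected. It is either regular, or it stays connected when the two ends of any edge are removed. For every vertex $v$ we have $n_v,D_v\leq B$ and
\begin{equation}\label{eq:spare}
(n_v-1)\,r_e^2\geq D_v\qquad\text{for every edge }e\ni v.
\end{equation}
\end{assumption}

For a regular graph with equal dimensions, \eqref{eq:spare} is \eqref{eq:threshold}. For a ring it says that $n_v-1$ is at least the ratio of the two bond dimensions at $v$, which follows from the assumption of \cite{clz}.

\begin{theorem}\label{thm:easy}
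There is $d_0=d_0(B)$ such that, under Assumption~\ref{asp:dims} and for $d\geq d_0$, Algorithm~\ref{alg:graph} returns $G$ for all generic $\uu$.
\end{theorem}

\subsection{Marked pairs are edges}
The next two lemmas hold for every graph and all dimensions.

\begin{lemma}\label{lem:rank}
For generic $\uu$, Algorithm~\ref{alg:rank} returns $\rho(S)$.
\end{lemma}

\begin{proof}
Let $Y$ be the final set, $\mathcal C$ the span of its columns, and $Y^+$ the set of indices within Hamming distance one of $Y$. The columns indexed by $Y$ and by $Y^+$ both have rank $\dim\mathcal C$. By genericity this remains true for all cores near $\uu$.

Apply a matrix close to the identity to the physical index of some $v\notin S$. The new columns indexed by $Y$ are combinations of old columns indexed by $Y^+$. Their rank is unchanged, so they span $\mathcal C$, and so do the new columns indexed by $Y^+$. Doing this for each $v\notin S$ in turn shows that $M_S\bigotimes_{v\notin S}\xi_v\in\mathcal C$ for all vectors $\xi_v$ near $e_0$. These product vectors span the whole space, so $\mathcal C$ is the column space of $M_S$.
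\end{proof}

\begin{lemma}\label{lem:stable}
If $S$ is stable, then $\rho(S)\geq(1-\varepsilon)c(S)$.
\end{lemma}

\begin{proof}
Write $\rho=\rho(S)$. For almost every pair $\uu,\uu'$, all collections obtained by taking each slice from one of the two are generic. We pass from $\uu$ to $\uu'$ one slice at a time.

First change the slices outside $S$. Two consecutive matrices $M_S$ share a set of columns of rank $\rho_v(S)=\rho$, so they have the same column space. Thus
\[
\rk\Bigl(\Phi_S(\uu)\bigl[\Phi_{V\setminus S}(\uu)^\top\ \ \Phi_{V\setminus S}(\uu')^\top\bigr]\Bigr)\leq\rho
\]
for almost all pairs, and hence for all pairs. Fix a generic $\uu$. Every standard basis vector is a row of $\Phi_{V\setminus S}(\uu')$ for some $\uu'$. So the column space of $M_S(\uu)$ contains that of $\Phi_S(\uu)$, and $\rk\Phi_S(\uu)=\rho$.

Next change the slices in $S$. Two consecutive matrices $\Phi_S$ have rank $\rho$ and share a set of rows of rank at least $\rho_v(S)$. Each step therefore adds at most $\rho-\rho_v(S)$ to the dimension of the sum of the row spaces seen so far. By stability, the row spaces of $\Phi_S(\uu)$ and $\Phi_S(\uu')$ together span at most $(1+\varepsilon)\rho$ dimensions. Again this extends to all pairs.

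Let $\mathcal A$ be the row space of $\Phi_S(\uu)$ for a generic $\uu$, with orthogonal projector $\Pi$. For orthogonal matrices $g_e$, $e\in\partial S$, put $g=\bigotimes_e g_e$. Then $g\mathcal A$ is the row space of some $\Phi_S(\uu')$, so
\[
(1-\varepsilon)\rho\leq\dim(\mathcal A\cap g\mathcal A)\leq\tr(\Pi g\Pi g^\top).
\]
For independent Haar distributed $g_e$, the mean of $g\Pi g^\top$ is $(\rho/c(S))I$. Averaging gives $(1-\varepsilon)\rho\leq\rho^2/c(S)$.
\end{proof}

\subsection{Every edge is marked}
Define the \emph{defect} of $S$ by $\delta(S)=1-\rk\Phi_S/c(S)$ for generic cores. Defect zero is injectivity in the sense of \cite{pvwc}. To bound a defect from above, it suffices to exhibit one choice of cores.

\begin{lemma}\label{lem:defect}
Suppose that every vertex $v$ has degree at least two, and that $D_v\leq B$ and $n_vr_e^2\geq D_v$ for all $e\ni v$.
\begin{enumerate}
\item[(a)] If $v\notin S$ has a neighbor in $S$, then $\delta(S+v)\leq\delta(S)$.
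\item[(b)] An induced cycle has defect zero.
\item[(c)] An induced path on $2k$ vertices that all satisfy \eqref{eq:spare} has defect at most $2(1-1/B)^k$. Its defect is zero if these vertices have degree two and $k\geq B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $b$ be the total dimension of the edges between $v$ and $S$, and let $a=D_v/b$. Then $a\leq bn_v$. Write the row space of $\Phi_S$ as $\mathcal A\subseteq\mathcal K\otimes\bR^b$, where $\mathcal K$ belongs to the other edges of $\partial S$. The row space of $\Phi_{S+v}$ is the image of $\mathcal A\otimes\bR^{n_v}$ under $I\otimes A$, where the core at $v$ is an arbitrary linear map $A:\bR^{bn_v}\to\bR^a$. Choose $n_v\dim\mathcal A$ coordinates on which $\mathcal A\otimes\bR^{n_v}$ projects bijectively, and sort them into $bn_v$ classes by their index in $\bR^{bn_v}$. Let $A$ keep the $a$ largest classes. The image has dimension at least $(a/b)\dim\mathcal A$, while $c(S+v)=(a/b)c(S)$.

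(b) If the cycle edges at $v$ have dimensions $a$ and $b$, then $D_v/(ab)\leq n_v$. Fix the cycle edges to $0$ and copy the values of the other legs to the physical index.

(c) Direct both halves of the path towards the middle edge. At each end vertex, regard one edge outside the path as incoming. At a vertex $v$, let $a$ and $b$ be the incoming and outgoing dimensions and put $\mu=D_v/(ab)$. By \eqref{eq:spare}, $a\mu\leq n_vb$ and $\mu<n_v$. We take as core the indicator of the graph of an injection
\[
\iota:[a]\times[\mu]\to[n_v]\times[b].
\]
The values on the boundary edges then determine all physical indices and one final value from each half. The boundary values for which both final values are $0$ give distinct standard basis vectors as columns. So it suffices to bound the probability of a nonzero final value when the boundary values are uniformly random.

Choose the injections in order along each half. Let $\alpha$ be the most likely nonzero incoming value at $v$. Require $\iota(0,z)=(z,0)$ for all $z$, and $\iota(\alpha,0)=(\mu,0)$. The probability of a nonzero value is then multiplied by at most $1-1/(a\mu)\leq1-1/B$ at $v$. This gives the first claim. If all degrees are two, then $\mu=1$, and we use $\iota(\alpha,0)=(\alpha\bmod n_v,\lfloor\alpha/n_v\rfloor)$ for every $\alpha$ instead. Each step at least halves the value, which is therefore $0$ after $B$ steps.
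\end{proof}

Under Assumption~\ref{asp:dims}, the hypothesis of Lemma~\ref{lem:defect} survives the deletion of a slice.

\begin{lemma}\label{lem:witness}
Suppose that Assumption~\ref{asp:dims} holds and that $d$ is large. For every edge $ij$ there is a partition $V=S\sqcup\{i,j\}\sqcup S'$ with $|S|\leq L$ such that $i$ has a neighbor in $S$, $j$ has a neighbor in $S'$, and
\[
\delta(S)\leq\eta,\qquad\delta(S')=0.
\]
Both bounds remain true after any one slice is deleted.
\end{lemma}

\begin{proof}
Degrees are at most $B$, so some vertex is at distance more than $L$ from both $i$ and $j$. By $2$-connectivity it is joined to $i$ and to $j$ by two paths that share no other vertex. We may take both paths to be induced. Let $P$ consist of the $4\ell$ vertices that follow $i$ on its path.

Call a component of $G-P-i-j$ \emph{solid} if it contains a cycle, or a path of $4B$ vertices of degree two in $G$. Let $S'$ be the union of the solid components, and let $S$ be the union of $P$ and the other components.

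The other components are trees, and at most $6B\ell$ edges leave them in total. Each of their leaves is incident to such an edge. So at most $12B\ell$ of their vertices have a leaving edge or have degree at least three in their tree. The remaining vertices form at most $12B\ell$ paths, each with fewer than $4B$ vertices. Hence $|S|\leq4\ell+12B\ell(1+4B)\leq L$. The path from $j$ has more than $L$ vertices after $j$, so these lie in $S'$.

We claim that $S$ is connected. Otherwise one of the trees is not adjacent to $P$. It is then a component of $G-i-j$, and this graph is disconnected. So $G$ is regular, of degree $\Delta\geq3$. A vertex of degree at most one in the tree has at most three neighbors in $G$. This forces $\Delta=3$, and the tree has two leaves, both adjacent to $i$. But $i$ is also adjacent to $j$ and to $P$, a contradiction.

Now delete at most one slice. One half of $P$ is untouched, so $\delta(S)\leq\eta$ by Lemma~\ref{lem:defect}(c) and (a). Each solid component contains an induced cycle or an untouched induced path of $2B$ vertices of degree two, so it has defect zero. The matrix $\Phi_{S'}$ is the Kronecker product of the matrices of these components.
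\end{proof}

\begin{lemma}\label{lem:cross}
For the partition of Lemma~\ref{lem:witness}, $\rho(S+j)\geq(1+9\varepsilon)\,c(S+j)/r_{ij}^2$.
\end{lemma}

\begin{proof}
Write $r=r_{ij}$. Let $c_0$, $a$, $a'$ and $b$ be the total dimensions of the edges between $S$ and $S'$, $S$ and $i$, $S$ and $j$, and $j$ and $S'$, respectively. Then $c(S)=c_0aa'$, $c(S+j)=c_0abr$, and
\[
M_{S+j}=(\Phi_S\otimes I_{n_j})(I_{c_0}\otimes Z)(\Phi_{S'}\otimes I_{n_i})^\top,
\]
where $Z$ is the contraction of the cores at $i$ and $j$.

By \eqref{eq:spare}, $n_i>a/r$ and $n_j>b/r$. Split $[a]$ greedily into $r$ possibly empty parts of size at most $n_i$, and split $[b]$ likewise with bound $n_j$. The sizes $a_1\geq\dots\geq a_r$ and $b_1\geq\dots\geq b_r$ satisfy $a_1>a_r$ and $b_1>b_r$. Given a value in $[a]$, let the core at $i$ put the number of its part on the edge $ij$ and its position in that part on the physical index. Define the core at $j$ in the same way, and fix all other legs to $0$. Then $Z$ is a partial permutation matrix of rank $\sum_ka_kb_k$, and
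\[
r\sum_ka_kb_k-ab=\sum_{k<k'}(a_k-a_{k'})(b_k-b_{k'})\geq1.
\]
So $\rk Z\geq(ab+1)/r$ for almost all cores. For generic cores, $\Phi_{S'}$ has full column rank and $\Phi_S$ has nullity at most $\eta c(S)$. Therefore
\[
\rho(S+j)\geq\frac{c_0(ab+1)}{r}-\eta c_0aa'n_j\geq\frac{c_0ab}{r}\bigl(1+B^{-2}-\eta B^2\bigr),
\]
where we used $ab\leq B^2$ and $a'rn_j\leq B^2$. Finally $B^{-2}=10\varepsilon$, and $\eta B^2\leq\varepsilon$ by \eqref{eq:constants}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
All ranks are computed correctly by Lemma~\ref{lem:rank}. Suppose that $ij$ is not an edge and that $S$ and $S+i+j$ are stable. By \eqref{eq:cut} and Lemma~\ref{lem:stable},
\[
(1-\varepsilon)^2\rho(S+i)\rho(S+j)\leq(1-\varepsilon)^2c(S)c(S+i+j)\leq\rho(S)\rho(S+i+j),
\]
so $ij$ is not marked.

Now let $ij$ be an edge, take $S$ from Lemma~\ref{lem:witness}, and let $X$ be one of $S$, $S+i$ and $S+i+j$. By Lemma~\ref{lem:defect}(a), $\delta(X)\leq\eta$ and $\delta(V\setminus X)=0$, also after one slice is deleted. In each case $\rk M_X=\rk\Phi_X$. Hence $\rho_v(X)=\rho(X)$ for $v\notin X$, and
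\[
(1-\eta)c(X)\leq\rho_v(X)\leq\rho(X)\leq c(X)\qquad\text{for }v\in X.
\]
By \eqref{eq:constants}, $X$ is stable. Lemma~\ref{lem:cross} and \eqref{eq:cut} give
\[
\frac{(1-\varepsilon)^2\rho(S+i)\rho(S+j)}{\rho(S)\rho(S+i+j)}\geq(1-\varepsilon)^2(1-\eta)(1+9\varepsilon)\geq(1-3\varepsilon)(1+9\varepsilon)>1 .
\]
So $ij$ is marked.
\end{proof}

\section{Hardness at and below the Threshold}\label{sec:hard}

From now on $r\geq3$ and $\Delta\geq3$ are fixed, all bond dimensions equal $r$, and $m=r^{\Delta-2}$. The \emph{border complexity} $\bL(f)$ of a polynomial $f$ is the least $k$ such that $f$ is a limit of polynomials computed by arithmetic circuits of size $k$ over $\mathbb C$. Let $\per_p$ be the permanent of a $p\times p$ matrix of variables.

\begin{assumption}[$\mathrm{VNP}\not\subseteq\overline{\mathrm{VP}}$]\label{asp:per}
The sequence $\bL(\per_p)$ is not bounded by a polynomial in $p$.
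\end{assumption}

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{asp:per} holds, and let $2\leq n\leq m$ and $\theta>0$. For every randomized polynomial-time algorithm there are infinitely many $d$ with the following property. There are a $2$-connected $\Delta$-regular graph $G$ on $d$ vertices and a nonempty open set of cores of physical dimension $n$ on which the algorithm returns $G$ with probability less than $\theta$.
\end{theorem}

\begin{corollary}
Suppose that Assumption~\ref{asp:per} holds, and fix $r\geq3$ and $n,\Delta\geq2$. Almost sure recovery of $2$-connected $\Delta$-regular graphs is possible in polynomial time if and only if $n>r^{\Delta-2}$.
\end{corollary}

The corollary combines Theorems~\ref{thm:easy} and~\ref{thm:hard}. To prove Theorem~\ref{thm:hard}, we construct one tensor that is a network on many graphs, and at which the algorithm, with high probability, meets no nontrivial test that returns zero. Its output is then the same throughout a neighborhood of that tensor.

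\subsection{Reduction to entries of small weight}
For $y\in[n]^d$ let $\langle y\rangle=\sum_vy_vn^{v-1}$ and $x^y=\prod_vx_v^{y_v}$, with $0^0=1$. For a tensor $\tU$ indexed by $[m]^d$ and for $\tau>0$, define
\[
(\mathcal V_\tau\tU)(x)=\sum_{y\in[n]^d}\tU(y)\,\tau^{\langle y\rangle}x^y,\qquad x\in[n]^d .
\]
This applies a linear map to each physical index, so it takes networks on $G$ to networks on $G$. The next lemma is a standard monomial argument, of the kind used for cone-closed bases in identity testing \cite{fgs}.

\begin{lemma}\label{lem:sparse}
Let $P$ be a nonzero real polynomial in at most $N$ entries, with a circuit of size $N$. There are a set $Y_P$ of at most $N$ strings of weight at most $\log_2N$, a nonzero real polynomial $P_0$ in the entries indexed by $Y_P$ with $\bL(P_0)\leq3N^2$, and an integer $k$ such that, for every $\tU$,
\[
\lim_{\tau\to0}\tau^{-k}P(\mathcal V_\tau\tU)=P_0(\tU).
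\]
\end{lemma}

\begin{proof}
Let $X\subseteq[n]^d$ index the variables of $P$. Let $Y_P$ consist of those $y$ for which $x^y$, as a function on $X$, is not a combination of the $x^{y'}$ with $\langle y'\rangle<\langle y\rangle$. These monomials form a basis of the functions on $X$, so $|Y_P|=|X|$.

A relation that expresses a monomial by earlier ones can be multiplied by any monomial. Exponents that reach $n$ can then be lowered, since $x_v^n$ agrees on $[n]$ with a polynomial of smaller degree. Hence $Y_P$ is closed under decreasing coordinates, and $2^{|y|}\leq N$ for $y\in Y_P$.

Expanding every monomial in this basis gives $(\mathcal V_\tau\tU)|_X=A_\tau(\tU|_{Y_P}+O(\tau))$, where $A_\tau=(\tau^{\langle y\rangle}x^y)_{x\in X,\,y\in Y_P}$ is invertible. Write $P(A_\tau\xi)=\tau^k(P_0(\xi)+O(\tau))$ with $P_0\neq0$. Each polynomial $\tau^{-k}P(A_\tau\xi)$ has a circuit of size $3N^2$, and the claims follow.
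\end{proof}

\subsection{Entries that satisfy no easy equation}
Fix positive integers $K$ and $\nu$. For a large integer $p$, put
\[
q=2p^3,\qquad d=Kq^2,\qquad N=d^\nu,\qquad\mathcal S=\{y\in[m]^d:|y|\leq\log_2N\}.
\]
We use the generator of \cite{ki} with the polynomial designs of \cite{nw}. Let $\bF$ be a field of characteristic two with $p^2\leq|\bF|<2p^2$, and pick distinct elements $\alpha_{ij}\in\bF$ for $i,j\in[p]$. A string $y\in\mathcal S$ is described by the sorted list of its nonzero coordinates and their values, which takes $O(\log^2d)$ bits. Read these bits as the coefficients of a polynomial $\pi_y$ over $\bF$ of degree less than $\kappa=O(\log d)$. With variables $z=(z_{ij,\beta})_{i,j\in[p],\,\beta\in\bF}$, define
\[
\tU_z(y)=\per\bigl(z_{ij,\pi_y(\alpha_{ij})}\bigr)_{i,j},\qquad y\in\mathcal S .
\]
Two different entries have fewer than $\kappa$ variables in common.

\begin{theorem}[B\"urgisser {\cite[Theorem 1.3 and Proposition 3.4]{burgisser}}]\label{thm:factor}
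If $g$ divides a nonzero polynomial $f\in\mathbb C[X_1,\dots,X_k]$, then $\bL(g)$ is bounded by a fixed polynomial in $\bL(f)$, $\deg g$ and $k$.
\end{theorem}

\begin{lemma}\label{lem:gen}
Under Assumption~\ref{asp:per}, the following holds for infinitely many $p$. If $Q$ is a nonzero polynomial in at most $N$ entries indexed by $\mathcal S$, and $\bL(Q)\leq3N^2$, then $Q(\tU_z)$ is a nonzero polynomial in $z$.
\end{lemma}

\begin{proof}
Suppose that $Q(\tU_z)=0$. Substitute the permanents for the variables of $Q$ one at a time. Stop just before the polynomial becomes zero, say on substituting $\tU_z(y)$ for the variable $\xi$. Fix all variables other than $\xi$ and the $p^2$ variables of $\tU_z(y)$ to constants that keep the polynomial nonzero. The result $f$ is divisible by $\xi-\per_p$.

Each permanent already substituted has become a multilinear polynomial in fewer than $\kappa$ variables. So $\bL(f)\leq3N^2+O(N2^\kappa)=p^{O(1)}$, and $\bL(\per_p)=p^{O(1)}$ by Theorem~\ref{thm:factor}. The exponent does not depend on $p$. By Assumption~\ref{asp:per}, this cannot happen for all large $p$.
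\end{proof}

\subsection{Realization by a network}
A \emph{piece} is a network on a simple graph in which every vertex has physical dimension $m$ and exactly $\Delta$ legs, some of which are left open. At a string of physical indices, a piece evaluates to a tensor on its open legs. We regard $\bR^2$ as the span of $e_0$ and $e_1$ in $\bR^r$.

The next lemma is the main construction, and it is proved in Appendix~\ref{sec:deferred}. It provides a piece that reports its own physical indices on a few legs and also supplies many gates, which these indices do not disturb.

\begin{lemma}\label{lem:cell}
For all positive integers $s$ and $C$, there are integers $K,b$ and a piece on $K$ vertices, called a \emph{cell}, with the following properties.
\begin{enumerate}
\item[(a)] The open legs lie at distinct, pairwise nonadjacent vertices. They consist of $b$ signal legs, $Cb$ triples of gate legs, and some spare legs.
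\item[(b)] There are linearly independent vectors $\Xi(y)\in(\bR^2)^{\otimes b}$, indexed by the $y\in[m]^K$ with $|y|\leq s$, such that the following holds. For any $\Gamma_1,\dots,\Gamma_{Cb}\in(\bR^2)^{\otimes3}$ of tensor rank at most two, the cores can be chosen so that the cell evaluates at each such $y$ to
\[
\Xi(y)\otimes\Gamma_1\otimes\dots\otimes\Gamma_{Cb}\otimes e_0\otimes\dots\otimes e_0 .
\]
\end{enumerate}
\end{lemma}

We will use $q$ groups of $q$ cells each. Identify the $d$ tensor indices with the pairs $(\xi,\zeta)\in\bZ_q\times[qK]$. Given a function $\sigma:[qK]\to\bZ_q$, place the index $(\xi,\zeta)$ at vertex number $\zeta$ of group number $\xi+\sigma(\zeta)$. Let $\mathcal S_\sigma$ consist of the strings in $\mathcal S$ with at most $s$ nonzero coordinates in each group.

Indices with the same $\zeta$ lie in different groups. For uniformly random $\sigma$, indices with different $\zeta$ lie in independent uniform groups. So for every $y\in\mathcal S$,
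\begin{equation}\label{eq:groups}
\mathbb P(y\notin\mathcal S_\sigma)\leq(\log_2N)^{s+1}q^{-s}.
\end{equation}

\begin{proposition}\label{prop:realize}
For every $s$ there is $K$ such that the following holds for every $\nu$, all large $p$, all real $z$ and all $\sigma$. There are a tensor $\tU$ that agrees with $\tU_z$ on $\mathcal S_\sigma$ and at least $q$ different simple $\Delta$-regular graphs on each of which $\tU$ is a network.
\end{proposition}

\begin{proof}
Take cells with $C=C_0s+2$, where $C_0$ is an absolute constant fixed below. Write $y_i$ for the part of a string $y$ in the $i$-th cell. We look for a tensor $F$ on all $bq^2$ signal legs such that
\begin{equation}\label{eq:F}
\Bigl\langle F,\bigotimes_i\Xi(x_i)\Bigr\rangle=\tU_z(x)\qquad\text{for }x\in\mathcal S_\sigma ,
\end{equation}
and such that $F$ can be assembled from the gates of the cells.

\emph{Definition of $F$.} Choose $h^0\in\{0,1\}^b$ at which $\Xi(0)$ is nonzero, and rescale a core so that this entry is $1$. Put $f_0=e_{h^0}$, and put $a_w=\langle f_0,\Xi(w)\rangle$ for $w\in[m]^K$ with $|w|\leq s$. For each such $w\neq0$, choose $f_w\in(\bR^2)^{\otimes b}$ that pairs to $1$ with $\Xi(w)$ and to $0$ with all the other vectors $\Xi(w')$. Write $y\preceq y'$ if $y$ arises from $y'$ by setting some cells to zero, and define
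\[
F=\sum_{y'\in\mathcal S_\sigma}\ \sum_{y\preceq y'}\tU_z(y)\prod_{i:\,y_i\neq y_i'}(-a_{y_i'})\ \bigotimes_if_{y_i'} .
\]
The pairing of $\bigotimes_if_{y'_i}$ with $\bigotimes_i\Xi(x_i)$ is $\prod_{i:\,y'_i\neq x_i}a_{x_i}$ if $y'\preceq x$, and zero otherwise. So only strings $y\preceq x$ contribute to \eqref{eq:F}. The coefficient of $\tU_z(y)$ is $\prod_{i:\,y_i\neq x_i}(a_{x_i}-a_{x_i})$, which is $1$ for $y=x$ and $0$ otherwise. This proves \eqref{eq:F}.

\emph{A circuit for $F$.} Expand the permanents, and expand each $f_{y_i'}$ with $y'_i\neq0$ in the standard basis. A term of $F$ is then specified by a $p\times p$ permutation matrix and by $s$ slots for each group. A slot is empty, or it holds a cell number $i$, a string $y_i'\neq0$, a bit that tells whether $y_i=y_i'$, and a string $h_i\in\{0,1\}^b$. Sorting the slots and padding with zeros gives each term a unique binary code. The term is a multiple of the basis vector that has $h_i$ in the listed cells and $h^0$ in all other cells.

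A Boolean circuit with $O(q\operatorname{polylog}q+p^4)=o(q^2)$ gates can do the following. It checks that its input is a valid code. It extracts the nonzero coordinates of $y$ and finds their tensor indices from a table of $\sigma$. It evaluates $\pi_y$ at all $\alpha_{ij}$. For each possible factor $z_{ij,\beta}$ of the coefficient, and each possible factor $-a_w$ or $f_w(h)$ of each slot, it computes a bit that tells whether this factor occurs.

The circuit must also write out the basis vector. For each slot, decode the cell number into $q$ indicator bits, using $O(q)$ gates. Each of the $bq^2$ output bits then takes $O(s)$ gates. This part has at most $C_0sbq^2$ gates, including fan-out gates, for an absolute constant $C_0$.

\emph{The network.} Use AND, NOT and fan-out gates, and replace each by the indicator tensor of its graph. These tensors have rank two. For instance, AND gives
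\[
(e_0+e_1)\otimes(e_0+e_1)\otimes e_0+e_1\otimes e_1\otimes(e_1-e_0).
\]
Attach $e_0+e_1$ to every input, a basis vector to every constant, $e_1$ to the validity bit, and $e_0+\gamma e_1$ to the bit of each possible factor $\gamma$. The contraction of this network is $F$. Pad the tensors that have fewer than three legs with factors $e_0$. For large $p$ there are at most $(C_0s+1)bq^2$ tensors. So we can assign them to the gate triples and leave a triple unused in every cell. Unused triples receive $e_0^{\otimes3}$.

Join the gate and signal legs as the network for $F$ prescribes. By \eqref{eq:F}, the resulting piece evaluates at $x\in\mathcal S_\sigma$ to $\tU_z(x)\,e_0\otimes\dots\otimes e_0$. Set to zero all core entries in which a leg that is still open has a nonzero value. The number of open legs is at least $3q^2$, and it is even because $\Delta d$ is even. By Lemma~\ref{lem:cell}(a), different pairings of these legs give different simple $\Delta$-regular graphs. All pairings give the same tensor $\tU$.
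\end{proof}

\subsection{Proof of the lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Divisions can be removed at a constant factor in depth, by storing numerators and denominators. So there is $\nu$ such that, with $N=d^\nu$, each path of each tree has at most $N$ tests, and each test is the sign of a polynomial in at most $N$ entries with a circuit of size $N$. We discard tests of the zero polynomial. Put $s=4\nu+2\Delta$, take $K$ from Proposition~\ref{prop:realize}, and take a large $p$ from Lemma~\ref{lem:gen}.

There are finitely many trees and tests. By Lemmas~\ref{lem:sparse} and~\ref{lem:gen}, we can fix a real $z$ such that $P_0(\tU_z)\neq0$ for every test $P$ of every tree. For disjoint sets $I,J$ of $\Delta$ indices each, consider also the $m^\Delta\times m^\Delta$ matrix of entries with rows $y_I$, columns $y_J$, and all other indices zero. Its determinant has bounded complexity, so we may require that all these matrices are invertible for $\tU_z$.

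In each tree, follow the path that takes the sign of $P_0(\tU_z)$ at each test $P$. Call it the \emph{limit path}. It does not depend on $\sigma$. Call the tree \emph{good} for $\sigma$ if $Y_P\subseteq\mathcal S_\sigma$ for all tests $P$ on its limit path. By \eqref{eq:groups}, a given tree fails to be good for a random $\sigma$ with probability at most
\[
N^2(\log_2N)^{s+1}q^{-s}=o(1).
\]
So we can fix $\sigma$ for which the algorithm draws a good tree with probability at least $1-\theta/2$.

Take $\tU$ from Proposition~\ref{prop:realize}. On the limit path of a good tree, $P_0(\tU)=P_0(\tU_z)\neq0$. By Lemma~\ref{lem:sparse}, for small $\tau>0$ all the values $P(\mathcal V_\tau\tU)$ on these paths are nonzero and have the same signs as $P_0(\tU_z)$. Hence there is a neighborhood $\mathcal O$ of $\mathcal V_\tau\tU$ on which every good tree follows its limit path.

One of the graphs in Proposition~\ref{prop:realize}, say $G$, is named at the end of the limit path with probability at most $1/q$. The cores $\uu$ with $\varphi(\uu,G)\in\mathcal O$ form an open set. It is nonempty because $\mathcal V_\tau\tU$ is a network on $G$. On this set, the algorithm returns $G$ with probability at most $\theta/2+1/q<\theta$.

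It remains to see that $G$ is $2$-connected. Otherwise $G-v$ is disconnected for some $v$, and one of its components $S$ has $|\partial S|\leq\Delta/2$. Every component of $G-v$ has at least $\Delta$ vertices, since $G$ is simple and $\Delta$-regular. Choose $I$ in $S$ and $J$ in another component. The corresponding matrix of entries of $\tU$ has rank at most $r^{\Delta/2}<m^\Delta$. But its indices have weight at most $2\Delta$ and so lie in $\mathcal S_\sigma$, which makes it invertible. This is a contradiction.
\end{proof}

\begin{remark}
At $n=m$, the failure is not caused by different graphs that describe the same tensors. In the construction of Appendix~\ref{sec:deferred}, every component of a cell contains a cycle. Lemma~\ref{lem:defect}(a),(b) then gives $\rho(S)=c(S)$ for every union $S$ of cells. So the generic ranks determine the number of edges between any two cells, and the $q$ graphs above can be chosen with different such numbers.
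\end{remark}

\section{Conclusion and Discussions}\label{sec:conclude}

The graph of a generic tensor network can be recovered in polynomial time under the local condition \eqref{eq:spare}, for the graphs of Assumption~\ref{asp:dims}. For regular graphs with bond dimension at least three, and under Assumption~\ref{asp:per}, lowering the physical dimension below this condition by even one makes recovery in polynomial time impossible. In this setting, matricization ranks succeed for exactly the same parameters as arbitrary polynomial-time algorithms.

The results have several limitations. The lower bound is not proved for $r=2$, because our gates use a third bond value as a flag. It concerns specially built graphs and an open set of cores that may have very small measure. It therefore leaves open recovery on lattices below the threshold, and recovery with high probability for Gaussian cores. Algorithm~\ref{alg:graph} has a large exponent, uses exact entries, and does not cover graphs with cut vertices. A faster version that is robust against noise, as the algorithms of \cite{clz} are for rings and trains, would be of practical interest.

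\begin{thebibliography}{99}

\bibitem{ballani} J.~Ballani and L.~Grasedyck, \emph{Tree adaptive approximation in the hierarchical tensor format}, SIAM J. Sci. Comput. 36 (2014), A1415--A1431.

\bibitem{bbbkv} A.~Beimel, F.~Bergadano, N.~H. Bshouty, E.~Kushilevitz, and S.~Varricchio, \emph{Learning functions represented as multiplicity automata}, J. ACM 47 (2000), 506--530.

\bibitem{bdgt} V.~Bhargava, P.~Dutta, S.~Ghosh, and A.~Tengse, \emph{The complexity of order-finding for ROABPs}, preprint, 2024.

\bibitem{burgisser} P.~B\"urgisser, \emph{The complexity of factors of multivariate polynomials}, Found. Comput. Math. 4 (2004), 369--396; arXiv:1812.06828.

\bibitem{cms} M.~C. Caro, N.~McHugh, and S.~Strelchuk, \emph{Parameterised graph theory for tensor networks: entanglement rerouting, structural simplification, and agnostic tomography}, arXiv:2609.04165.

\bibitem{clz} Z.~Chen, J.~Lu, and A.~R. Zhang, \emph{One-dimensional tensor network recovery}, arXiv:2207.10665.

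\bibitem{cohen} O.~I. Cohen, \emph{Learning the topology of tree tensor networks with optimal copy complexity}, arXiv:2611.38807.

\bibitem{cui} S.~X. Cui, M.~H. Freedman, O.~Sattath, R.~Stong, and G.~Minton, \emph{Quantum max-flow/min-cut}, J. Math. Phys. 57 (2016), 062206.

\bibitem{fgs} M.~A. Forbes, S.~Ghosh, and N.~Saxena, \emph{Towards blackbox identity testing of log-variate circuits}, Proc. ICALP, 2018.

\bibitem{hheg} J.~Haferkamp, D.~Hangleiter, J.~Eisert, and M.~Gluza, \emph{Contracting projected entangled pair states is average-case hard}, arXiv:1810.00738.

\bibitem{ki} V.~Kabanets and R.~Impagliazzo, \emph{Derandomizing polynomial identity tests means proving circuit lower bounds}, Comput. Complexity 13 (2004), 1--46.

\bibitem{krst} M.~Kumar, C.~Ramya, R.~Saptharishi, and A.~Tengse, \emph{If VNP is hard, then so are equations for it}, arXiv:2012.07056.

\bibitem{lisun} C.~Li and Z.~Sun, \emph{Evolutionary topology search for tensor network decomposition}, Proc. ICML, 2020.

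\bibitem{nw} N.~Nisan and A.~Wigderson, \emph{Hardness vs randomness}, J. Comput. System Sci. 49 (1994), 149--167.

\bibitem{orus} R.~Or\'us, \emph{A practical introduction to tensor networks: matrix product states and projected entangled pair states}, Ann. Physics 349 (2014), 117--158.

\bibitem{pvwc} D.~P\'erez-Garc\'ia, F.~Verstraete, M.~M. Wolf, and J.~I. Cirac, \emph{PEPS as unique ground states of local Hamiltonians}, Quantum Inf. Comput. 8 (2008), 650--663.

\bibitem{sw} D.~Schlingemann and R.~F. Werner, \emph{Quantum error-correcting codes associated with graphs}, Phys. Rev. A 65 (2001), 012308.

\bibitem{swvc} N.~Schuch, M.~M. Wolf, F.~Verstraete, and J.~I. Cirac, \emph{Computational complexity of projected entangled pair states}, Phys. Rev. Lett. 98 (2007), 140506.

\bibitem{moral} \'A.~Troyano Olivas, C.-H.~F. Fung, H.~H. Brunner, M.~Peev, and V.~Martin, \emph{Tensor network moral graph recovery of discrete probability distributions}, arXiv:2609.09258.

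\end{thebibliography}

\appendix

\section{Deferred Proofs}\label{sec:deferred}

We prove Lemma~\ref{lem:cell}. Bond values are identified with $\bZ_r$. The auxiliary notation in each subsection is local to it.

\subsection{A piece that compresses sparse data}

\begin{lemma}\label{lem:compress}
For all positive integers $t$ and $C'$, there is a piece whose open legs are $k$ \emph{outputs} and at least $C'k$ \emph{inputs}, for some $k$, with the following properties. The open legs lie at distinct vertices, and the vertices with inputs are pairwise nonadjacent. Let $\Psi(x,\zeta)$ be the tensor on the outputs for physical indices $x$ and input values $\zeta$. Then the tensors $\Psi(x,\zeta)$ with $|x|+|\zeta|\leq t$ are linearly independent.
\end{lemma}

The slices with index zero will form a graph code in the sense of \cite{sw}. The other slices act as errors that this code detects.

\begin{proof}
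Linear independence is the nonvanishing of a minor, which is a polynomial in the cores. So it suffices to find complex cores.

\emph{Step 1: the graph.} Let $\Lambda(a)=16(\Delta a+t)$. Let $R$ be the result of applying $a\mapsto a+\Lambda(a)$ to $t$, repeatedly, $2t+1$ times. Put $H=4C'\Delta^{R+2}+2$. Take the Cartesian product of the complete graph on $\Delta-1$ vertices with a path on $H$ vertices, and pass to a finite cover of girth greater than $(R+t)\Delta^{2H+2}$. Such covers exist because free groups are residually finite.

The cover has $H$ layers of equal size $w$. Each layer is $(\Delta-2)$-regular, and consecutive layers are joined by perfect matchings. Call its vertex set $W$. Give each vertex of the first and last layers an output leg, so that $k=2w$. We treat the free ends of these legs as extra vertices in layers $0$ and $H+1$, and call their set $W_0$.

Inside layers $2,\dots,H-1$, choose a maximal set of edges at pairwise distance greater than $R$. Cut each of them into two input legs. This gives at least $(H-2)w/(2\Delta^{R+2})=C'k$ inputs. By the girth bound, the input vertices are at pairwise distance greater than $R$ in the remaining graph. From now on we work in that graph, on $W\cup W_0$. We write $N(v)$ for the set of neighbors of $v$, and $N[\Omega]$ for the union of $\Omega$ and its neighbors.

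\emph{Step 2: the cores.} Let $\omega=e^{2\pi i/r}$. Put the invertible matrix $(\omega^{ab})_{a,b}$ on every edge, absorbed into an end that lies in $W$. For $v\in W$, $g\in\bZ_r^{N(v)}$ and $j\in\bZ_r$, let
\[
\Theta_{g,j}=\sum_{y\in\bZ_r}\omega^{jy}\bigotimes_{u\in N(v)}e_{y+g(u)} .
\]
Choose representatives $g$ modulo constant vectors, including $g=0$. The corresponding tensors $\Theta_{g,j}$ form a basis. At an input vertex, merge the physical index and the input value into one index with $r^{\Delta-1}$ values. Take this basis as the slices, with $\Theta_{0,0}$ at index zero.

At any other vertex, call $g$ \emph{spread} if it takes no value more than $\Delta-2$ times. Then $g$ plus any constant has at least two nonzero coordinates. Let slice zero be $\Theta_{0,0}$, and let the other $m-1$ slices be generic combinations of the $\Theta_{g,0}$ with spread $g$. We claim:
\begin{equation}\label{eq:perfect}
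\begin{gathered}
\text{for each leg, the core is an invertible map}\\
\text{from the physical index and that leg to the other legs.}
\end{gathered}
\end{equation}
It suffices to give one choice of slices for each leg. On the other legs, pick representatives of the $m-1$ nonzero classes of $\bZ_r^{\Delta-1}$ modulo constants. Extend each to the given leg by an element of $\bZ_r$ that it takes least often. This element is taken at most $\lfloor(\Delta-1)/3\rfloor\leq\Delta-3$ times, so the extension $g$ is spread. With these $\Theta_{g,0}$ as slices, the map is a permutation matrix.

\emph{Step 3: a basis of the output space.} For $\gamma\in\bZ_r^{W\cup W_0}$, define a tensor on the outputs by
\[
\psi_\gamma(y|_{W_0})=\sum_{y|_W}\omega^{\sum_{uv}y_uy_v+\gamma\cdot y},
\]
where the sum in the exponent is over edges. If each $v\in W$ carries $\Theta_{g_v,j_v}$, then the piece evaluates to a nonzero multiple of $\psi_\gamma$ with
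\begin{equation}\label{eq:gamma}
\gamma(u)=j_u+\sum_{v\in N(u)\cap W}g_v(u),\qquad j_u=0\text{ for }u\in W_0.
\end{equation}
For $h\in\bZ_r^W$, let $(Ah)(u)=\sum_{v\in N(u)\cap W}h_v$. Shifting $y$ by $h$ shows that $\psi_{\gamma+Ah}$ is a nonzero multiple of $\psi_\gamma$.

If $u$ is the neighbor of $v\in W$ in the previous layer, then $(Ah)(u)$ is $h_v$ plus values of $h$ in lower layers, at distance two from $v$. By induction on the layer,
\begin{equation}\label{eq:cone}
h_v\neq0\ \text{ implies that $Ah$ is nonzero somewhere within distance $2H-1$ of $v$.}
\end{equation}
In particular $A$ is injective, and its image has $r^{k}$ cosets. By Fourier inversion in $\gamma$, the $\psi_\gamma$ span the output space, which has dimension $r^k$. So one $\psi_\gamma$ from each coset gives a basis.

\emph{Step 4: closed sets.} Call $\Omega\subseteq W$ \emph{closed} if $|\Omega|+\Lambda(|\Omega|)\leq R$ and
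\begin{enumerate}
\item[(i)] every path of length at most $\Lambda(|\Omega|)$ with both ends in $\Omega$ lies in $\Omega$;
\item[(ii)] every input vertex within distance $\Lambda(|\Omega|)$ of $\Omega$ lies in $\Omega$.
\end{enumerate}
Any set of at most $R$ vertices induces a forest with at most one input vertex in each component.

Every set of at most $t$ vertices of $W$ lies in a closed set. Indeed, while (i) or (ii) fails, add a path that witnesses the failure. During the first $2t+1$ steps the size is at most $R$. So each of these steps merges components, or gives an input vertex to a component that had none. Consider the number of components plus the number of components without an input vertex. It starts at no more than $2t$ and falls at each step. The process therefore stops within $2t$ steps, and the final set is closed.

\emph{Step 5: errors outside a closed set are detected.} Let $\Omega$ be closed, and let $\Sigma\subseteq W\setminus\Omega$ have at most $t$ elements. Let each $v\in W$ carry some $\Theta_{g_v,j_v}$, as follows. On $\Omega$ the choice is arbitrary. At an input vertex in $\Sigma$, it is a slice with nonzero index. At any other vertex in $\Sigma$, $g_v$ is spread and $j_v=0$. Elsewhere it is $\Theta_{0,0}$. Let $\gamma$ be given by \eqref{eq:gamma}. We claim:
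\begin{equation}\label{eq:detect}
\text{if $\gamma+Ah$ is supported in $N[\Omega]$, then $\Sigma=\emptyset$ and $h$ is supported in $\Omega$.}
\end{equation}

For $v\in W\setminus\Omega$ and $u\in N(v)$, put $f_v(u)=g_v(u)+h_v$. The hypothesis says that
\begin{equation}\label{eq:balance}
j_u+\sum_{v\in N(u)\cap W}f_v(u)=0\qquad\text{for }u\notin N[\Omega].
\end{equation}
Form a bipartite graph with an edge from a node $v^+$ to a node $u^-$ whenever $f_v(u)\neq0$, and with no isolated nodes. The vector $Ah$ is supported in $N[\Omega\cup\Sigma]$. So by \eqref{eq:cone}, all nodes lie over vertices within distance $2H+1$ of $\Omega\cup\Sigma$. The number of these vertices is less than the girth, so they induce a forest. Hence the bipartite graph is a forest, and its paths project to paths.

Suppose that it is nonempty. For $v\notin\Sigma$ the function $f_v$ is constant, so a node $v^+$ has degree $\Delta\geq3$, or degree $\Delta-1\geq2$ if $v$ is an input vertex. For $v\in\Sigma$ without an input, $v^+$ has degree at least two because $g_v$ is spread. By \eqref{eq:balance}, $u^-$ can be a leaf only if $u\in N[\Omega]$ or $j_u\neq0$. So every leaf is a node $u^-$ with $u\in N[\Omega]$, or lies over an input vertex in $\Sigma$. There are at most $\lambda=(\Delta+1)|\Omega|+2t$ leaves, and therefore at most $\lambda$ nodes of degree at least three.

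Take a path between two leaves. All but at most $\lambda+t$ of its plus nodes lie over input vertices. Two consecutive plus nodes cannot both do so, as input vertices are far apart. The path thus has at most $2(\lambda+t)+1$ plus nodes, and its length is at most
\[
4(\lambda+t)+2\leq\Lambda(|\Omega|)-2.
\]
Consider its projection. If both ends are input vertices in $\Sigma$, they are too close to each other. If exactly one end is, then (ii) fails. Otherwise both ends are minus nodes over $N[\Omega]$. Extend each end that is not in $\Omega$ by one step into $\Omega$. These steps do not backtrack, since plus nodes lie outside $\Omega$. By the girth bound the result is a path, and it violates (i).

Hence all $f_v$ vanish, and $g_v$ is constant for every $v\notin\Omega$. A vertex $v\in\Sigma$ must then be an input vertex with $j_v\neq0$. By (ii) it lies outside $N[\Omega]$, which contradicts \eqref{eq:balance}. So $\Sigma=\emptyset$, and $h_v=0$ for $v\notin\Omega$. This proves \eqref{eq:detect}.

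\emph{Step 6: linear independence.} We now write $x$ for the merged indices. For closed $\Omega$, let $\mathcal F_\Omega$ be the span of the $\psi_\gamma$ with $\gamma$ supported in $N[\Omega]$. By \eqref{eq:detect} with $\gamma=0$, the vector $Ah$ is supported in $N[\Omega]$ exactly when $h$ is supported in $\Omega$. By (i), no vertex outside $\Omega$ has two neighbors in $\Omega$. Thus
\[
\dim\mathcal F_\Omega=r^{|N[\Omega]|-|\Omega|}=r^{|\partial\Omega|}.
\]
The slices with index zero outside $\Omega$ define a linear map from the tensors on $\partial\Omega$ to the output space. By \eqref{eq:gamma} its image contains $\mathcal F_\Omega$, so it is injective.

Root each component of $\Omega$ at its input vertex, or anywhere if it has none. The slices at the root are linearly independent. Add the other vertices in order of distance from the root and apply \eqref{eq:perfect} each time. This shows that the tensors on $\partial\Omega$, for all values of the indices in $\Omega$, are linearly independent. So the $\Psi(x)$ with $x$ supported in $\Omega$ are linearly independent, and they lie in $\mathcal F_\Omega$.

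Finally, suppose that $\sum_{|x|\leq t}c_x\Psi(x)=0$ with $c_{x^*}\neq0$. Choose a closed $\Omega$ that contains the support of $x^*$. Project onto $\mathcal F_\Omega$ along the other basis vectors of Step 3. If $x$ is not supported in $\Omega$, expand its slices in the tensors $\Theta_{g,j}$. By \eqref{eq:detect}, every term of $\Psi(x)$ projects to zero. What remains is a nontrivial relation among the $\Psi(x)$ with $x$ supported in $\Omega$, a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cell}}
Write a physical index as $x=(x^1,\dots,x^{\Delta-2})\in\bZ_r^{\Delta-2}$. The cell consists of a piece from Lemma~\ref{lem:compress}, called the \emph{compressor}, and of further vertices that report their physical indices to its inputs through \emph{side legs}. Throughout, the physical indices of the cell have total weight at most $s$. We call the bond values $2,\dots,r-1$ \emph{flags}.

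\emph{Step 1: drains.} For $a\in\{0,1\}$ put $\vartheta(a)=0$ and $\chi(a)=e_a$. For a flag $a$ put $\vartheta(a)=a$ and $\chi(a)=e_0+e_1$. A \emph{drain} is a path of $2s+1$ vertices. It receives a value $a$ at one end, passes it along unchanged, and emits the vector $\chi(a)$ at the other end. Each of its vertices writes $x+(\vartheta(a),0,\dots,0)$ on its other $\Delta-2$ legs, which are side legs.

At most $s$ vertices of a drain have $x\neq0$. So the side legs determine $\vartheta(a)$ by majority, and then they determine all physical indices of the drain. They do not distinguish $a=0$ from $a=1$.

Every other vertex described below has three main legs, whose behavior depends only on $x^1$. It copies $x^2,\dots,x^{\Delta-2}$ to its remaining $\Delta-3$ legs, which are side legs.

\emph{Step 2: gates.} Take three complete binary trees with levels $0,\dots,2s$. Each tree vertex has a parent leg and two child legs. Each child leg enters a drain, which leads to the child if there is one. The parent legs of the three roots form a triple of gate legs.

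Each tree has $2^s$ subtrees rooted at level $s$, and each such subtree has $2^{s+1}$ free drain ends. Use these ends to join each subtree to each of the $2^{s+1}$ subtrees of the other two trees by one edge.

Since $r\geq3$, we have $r-1\leq2(r-2)$. So we can assign to the nonzero values of $x^1$ distinct pairs consisting of a child leg and a flag. For $x^1=0$, a tree vertex carries $e_0^{\otimes3}+e_1^{\otimes3}$ on its main legs. For $x^1\neq0$, it puts the assigned flag on the assigned child leg and carries $e_0^{\otimes2}+e_1^{\otimes2}$ on the other two main legs. We then call the vertex \emph{faulty}.

The values on the side legs are a function of the physical indices, and they determine these indices. On the main legs, each tree vertex has a binary value that is summed over. A connection without a flag forces equal values at its two ends. A connection with a flag imposes no constraint and contributes a positive constant.

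The three roots remain linked by connections without flags. To see this, descend from a root. At a faulty vertex, take the child leg without a flag. At any other vertex, take a child whose subtree has the fewest faulty vertices. Each step lowers the number of faulty vertices in the current subtree, unless it is already zero. At level $s$ we thus reach a subtree without faulty vertices. The three subtrees found in this way are joined to one another by connections without flags.

The tensor on the gate legs is therefore a positive multiple of $e_0^{\otimes3}+e_1^{\otimes3}$, with a factor that depends only on the physical indices. Absorbing $2\times2$ matrices into the roots turns this into the same multiple of any tensor $\Gamma$ of rank at most two.

\emph{Step 3: converters.} A \emph{converter} is a path of $b_0=(2s+1)\lceil\log_2r\rceil$ vertices, called \emph{taps}. It receives a value $a\in\bZ_r$ and passes it along. The outgoing leg of the last tap is instead fixed to $0$ and counts as a side leg. Each binary digit of $a$ is assigned to $2s+1$ taps. A tap whose digit is $\beta$ uses its third main leg to send a value into a drain. This value is $x^1$ if $x^1$ is a flag, and $x^1\oplus\beta$ otherwise. The end of the drain is a signal leg.

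The signal leg carries $\chi(x^1)$, with $e_0$ and $e_1$ exchanged if $\beta=1$. The side legs do not depend on $a$. They determine all physical indices of the converter and its drains, except that they do not distinguish $x^1=0$ from $x^1=1$ at a tap.

\emph{Step 4: assembly.} Put $t=s(2s+1+\Delta)$. Let $C'$ be the total number of side legs of one converter and $Cb_0$ gates, including their drains. Take a compressor for $t$ and $C'$, with $k$ outputs. Attach a converter to each output, so that there are $b=b_0k$ signal legs, and add $Cb$ gates. Join the $C'k$ side legs to distinct inputs. The remaining inputs are the spare legs, and we set to zero the core entries in which a spare leg is nonzero.

The graph is simple. Its open legs lie at the roots of the trees, at the ends of the drains of the taps, and at the unused input vertices. These vertices are distinct and pairwise nonadjacent, which proves (a).

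Let $y$ be a string of physical indices with $|y|\leq s$. Let $y_\ast$ be its part in the compressor, and let $\zeta(y)$ be the string of input values. A nonzero index affects at most $2s+1+\Delta$ side legs, so $|y_\ast|+|\zeta(y)|\leq t$. The string $\zeta(y)$ does not depend on the outputs of the compressor or on the values of the gate legs. The cell therefore evaluates to a product of the form stated in (b). Here $\Xi(y)$ is a positive multiple of the image of $\Psi(y_\ast,\zeta(y))$ under the converters, and it does not depend on the tensors $\Gamma_i$.

It remains to show that the $\Xi(y)$ are linearly independent. Define a linear map on basis strings of the signal legs as follows. Take the majority in each block of $2s+1$ taps, and record it together with its sum modulo two with each bit of the block. At most $s$ taps have $x^1\neq0$, so the majorities are the binary digits of the outputs of the compressor. Hence, up to a positive factor and the binary encoding of the outputs, this map sends $\Xi(y)$ to
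\[
\Psi(y_\ast,\zeta(y))\otimes\bigotimes_{\text{taps }v}\chi(y_v^1).
\]
By Lemma~\ref{lem:compress}, the first factors are linearly independent for different pairs $(y_\ast,\zeta(y))$. Strings with the same pair differ only by the choice between $y_v^1=0$ and $y_v^1=1$ at taps without a flag, so their second factors are linearly independent. This proves (b). \qed

\end{document}
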